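# The Communication Exponent of Multi-Level Vertical Federated Learning for Long Lipschitz Chains with Images of Dimension k ≥ 15

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-level vertical federated learning, a model is a chain of $n$ blocks held by different workers. The `SVFL-EF21` algorithm projects activations onto the images of the blocks and reaches the rate $\mathcal O(1/T)$ on a penalized objective. We ask how much communication the knowledge of these images can save on the original objective.

We assume that the objective is smooth, the activations lie in known sets with $\delta$-nets of size $\delta^{-k}$, and the blocks are Lipschitz on these sets. The widths and curvature of individual blocks are unrestricted. For fixed $n$, we find an $\varepsilon$-stationary point with $\widetilde{\mathcal O}(\varepsilon^{-2k/(k+1)})$ bits. Our main result is that this exponent is optimal for long chains. For $k\ge15$, $\eta\in(0,1)$ and small $\varepsilon$, every randomized protocol needs $\varepsilon^{-2k/(k+1)+\eta}$ bits on some box-constrained chain of $\mathcal O(\eta^{-2})$ workers. Two workers need only $\widetilde{\mathcal O}(\varepsilon^{-2k/(k+2)})$ bits, so in this class the multi-level problem is polynomially harder than the one-level problem.

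## 1. Introduction

A model that does not fit on one device can be cut into consecutive blocks. Training then requires communication across every cut, and this communication can dominate the running time.

The paper *Communication-Efficient Multi-Level Vertical Federated Learning* (Anonymous), which we call the source paper, addresses this setup. It introduces an auxiliary variable for each activation, adds quadratic penalties, and applies error feedback. Its Theorem 3.7 bounds the average squared gradient mapping of the penalized objective by $\mathcal O(1/T)$.

That algorithm has an unusual feature. Both ends of a link project onto the image of the sender's model, so both must know this image, which is typically assumed bounded. The image is used only to obtain smoothness. However, a known bounded image can also serve as a codebook, and a codebook can be searched globally. This suggests that rates faster than $1/T$ are possible. We determine how much faster, in terms of the dimension of the images.

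### 1.1. Related Works

• **Compression in the vertical setup.** Wang et al. (2022) analyze activation compression in pipelines. Valdeira et al. (2024) obtain the rate $\mathcal O(1/T)$ for one level. Both assume a smooth objective and Lipschitz representation maps, together with smoothness of the downstream loss. Neither exploits the dimension of the images.

• **Lower bounds.** The oracle complexity $\varepsilon^{-2}$ is optimal in high dimension (Carmon et al., 2020). Colin et al. (2019) multiply this bound by the depth for pipeline methods obeying a span condition. Huang et al. (2022) treat horizontal learning with worst-case compressors. These results restrict the algorithm, and Theorem 3.4 shows that their exponent fails in our class.

For unrestricted protocols, Korhonen and Alistarh (2021) study global minimization of sums, and Babichenko et al. (2019) study discrete local search.

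• **Stationary points in fixed dimension.** The closest results concern oracle queries. Vavasis (1993) combines grid search with gradient descent, and Bubeck and Mikulincer (2020) improve his exponent. Recent preprints show that gradient descent can be optimal in fixed dimension and study randomization on the cube (arXiv:2612.39689; arXiv:2612.42959; arXiv:2612.46252).

Our Algorithm 1 adapts Vavasis's warm start. Our two-worker protocol adapts the sampling idea of Aldous (1983) and the combination of sampling, component search and descent in arXiv:2612.46252. Our lower bound shows that such refinements give no fixed polynomial gain on arbitrarily long chains.

• **Proof tools.** Our passage from protocols to queries follows the density-restoring method of Göös et al. (2017). It uses the mixing principle of Gowers (2008) and a permutation gadget of the kind used by Göös and Pitassi (2014). The hard objective encodes a pebbling of a tree evaluation problem (Cook et al., 2012). Sending incorrect states back toward the start is an idea from Hirsch et al. (1989).

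### 1.2. Our Contributions

All results are under Assumptions 3.1–3.3: known $k$-dimensional images, Lipschitz blocks and a smooth objective.

• **A faster rate.** Algorithm 1 makes the squared gradient mapping of the original objective decay as $\widetilde{\mathcal O}(B^{-1-1/k})$ in the number $B$ of bits, for fixed $n$. The bound is independent of the widths and polylogarithmic in the number of parameters.

• **A matching lower bound.** For $k\ge15$ and box-constrained parameters, no larger exponent holds for all chain lengths. This applies to arbitrary randomized protocols with unlimited local computation.

• **A separation between one level and many.** With two workers, the rate $\widetilde{\mathcal O}(B^{-1-2/k})$ is attainable with constant probability.

### 1.3. Notations

Norms are Euclidean, and $[b]=\{1,\dots,b\}$. A $\delta$-net of a set is a subset within distance $\delta$ of each of its points. The total number of parameters is $d$. The symbol $\widetilde{\mathcal O}$ hides polynomial factors in $k$ and $\log(nd/\varepsilon)$.

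## 2. Introduction of the `SVFL-NET` Algorithm

We study the problem

$$\min_{x\in X}\ \big[f(x):=F_1(x_1,F_2(x_2,\dots,F_n(x_n,z_n)))\big].\tag{1}$$

Here $z_n$ is fixed data, and $X=X_1\times\dots\times X_n$ is closed and convex, possibly the whole space. As in the source paper, we use the gradient mapping

$$\mathcal G(x):=x-\mathrm{proj}_X(x-\nabla f(x)).$$

A point $x\in X$ is *$\varepsilon$-stationary* if $\|\mathcal G(x)\|\le\varepsilon$.

Worker $i$ knows $F_i$ and has unlimited computing power. All workers know $X$ and sets $Z_1,\dots,Z_{n-1}$ such that, with $Z_n=\{z_n\}$,

$$F_i(\mathbb R^{d_{x_i}}\times Z_i)\subseteq Z_{i-1},\qquad i=2,\dots,n.$$

In a protocol, earlier messages and shared randomness determine who speaks next. Each worker outputs its own block $x_i$. The cost is the worst-case total number of bits. Our protocols use only links between neighbors, while our lower bound also allows broadcasts.

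### 2.1. Algorithm Description

In a *$\delta$-rounded pass*, each worker $i\ge2$ rounds its output to a fixed $\delta$-net of $Z_{i-1}$ and sends the index of the net point. Algorithm 1 first minimizes the rounded objective globally and then descends.

**Algorithm 1** `SVFL-NET`

1. Set $\delta=\varepsilon^{2/(k+1)}$ and $S_n=\{z_n\}$.
2. For $i=n,\dots,2$, worker $i$ forms the set $S_{i-1}$ of rounded outputs of $F_i$ on $X_i\times S_i$. It sends this set as one bit per net point.
3. Worker 1 minimizes $F_1$ over $X_1\times S_1$ to accuracy $\delta$ and sends back the chosen net point.
4. For $i=2,\dots,n$, worker $i$ picks a pair in $X_i\times S_i$ that produces the requested net point. If $i<n$, it requests the second component from worker $i+1$.
5. From the resulting point, the workers run the descent of Lemma A.3.

Step 5 does not use backpropagation. A worker finds changes of its parameters that produce the same rounded output, and concludes that the gradient is nearly orthogonal to their difference. Only logarithmically many directions remain to be measured.

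## 3. Convergence Results

### 3.1. Assumptions

**Assumption 3.1.** For some $k\ge1$ and all $\delta\in(0,1]$, every $Z_i$ has a $\delta$-net with at most $\delta^{-k}$ points.

**Assumption 3.2.** Every $F_i$ is 1-Lipschitz on $\mathbb R^{d_{x_i}}\times Z_i$.

**Assumption 3.3.** The function $f$ is 1-smooth on $\mathbb R^d$ and bounded below on $X$.

The unit constants are a normalization. After rescaling, any chain of smooth Lipschitz models with bounded images satisfies these assumptions with $k$ equal to the largest width. In general, $k$ can be much smaller than the widths.

### 3.2. Upper and Lower Bounds

**Theorem 3.4.** *Under Assumptions 3.1–3.3, for $\varepsilon\in(0,1)$, Algorithm 1 deterministically finds an $\varepsilon$-stationary point of (1) using*

$$\mathcal O\big(n^3k^2\,\varepsilon^{-2k/(k+1)}\log^2(nd/\varepsilon)\big)\ \text{bits}.$$

**Theorem 3.5.** *For every $\eta\in(0,1)$ there is $n_0=\mathcal O(\eta^{-2})$ with the following property. Let $k\ge15$ and $n\ge n_0$, and let $\varepsilon$ be small enough in terms of $k$ and $\eta$. There is a family of problems (1) satisfying Assumptions 3.1–3.3, with common sets $Z_i$ and a common box $X$ of dimension at most $8n$, such that every protocol that finds an $\varepsilon$-stationary point of each member with probability at least $2/3$ uses at least*

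$$\varepsilon^{-2k/(k+1)+\eta}\ \text{bits}.$$

The lower bound carries over to formulation (2) of the source paper when the penalty is large. That formulation minimizes

$$f_\lambda(x,z)=F_1(x_1,z_1)+\lambda\sum_{i=2}^n\|F_i(x_i,z_i)-z_{i-1}\|^2.$$

We take $x\in X$ and leave $z$ free. A feasible point $y$ has *residual at most $\zeta$* for a function $\Phi$ if $\langle\nabla\Phi(y),y'-y\rangle\ge-\zeta\|y'-y\|$ for all feasible $y'$.

**Corollary 3.6.** *For the family in Theorem 3.5 and all sufficiently large $\lambda$, depending on the family, the same lower bound holds for finding a point with residual at most $\varepsilon/(2\sqrt n)$ for $f_\lambda$.*

**Discussion.** The hard models have bounded images, bounded partial derivatives and smooth coordinates, as the source paper requires. Their full images $\mathrm{Im}(F_i)$ are the same for all members of the family, so revealing them does not help.

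The widths of these models and their global derivative bounds grow polynomially in $1/\varepsilon$. Theorem 3.5 therefore concerns guarantees that, like Theorem 3.4, do not depend on these quantities.

The hard instance works as follows. One parameter acts as a clock, and the others must hold secret passwords attached to the nodes of a tree. The objective pushes the clock forward when all current passwords are correct and backward otherwise. Every stationary point thus contains the root's password. Different passwords are checked on different parts of the chain, which keeps each image small.

## 4. The One-Level Case

**Theorem 4.1.** *Let $n=2$ and $\varepsilon\in(0,1)$. Under Assumptions 3.1–3.3, a randomized protocol finds an $\varepsilon$-stationary point with probability at least $2/3$ using*

$$\mathcal O\big(k^2\,\varepsilon^{-2k/(k+2)}\log^2(2d/\varepsilon)\big)\ \text{bits}.$$

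**Discussion.** Merging the workers on each side of a link gives a two-worker problem that satisfies the same assumptions. Hence any single link can be made polynomially cheaper than the bound of Theorem 3.5 for small $\eta$, provided communication elsewhere is free. No argument based on one cut can prove that theorem.

## 5. Conclusion

Under Assumptions 3.1–3.3, known images of dimension $k$ improve the rate $1/B$ to $B^{-1-1/k}$, up to logarithms. For $k\ge15$ and box constraints, this exponent is optimal as the chain grows, although one level permits twice the gain. We leave open the optimal exponents for $k<15$, for unconstrained parameters, for uniformly smooth blocks of fixed width, and for a fixed penalty $\lambda$.

## References

Aldous, D. Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 1983.

Anonymous. Communication-efficient multi-level vertical federated learning. ICML submission.

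Babichenko, Y., Dobzinski, S., and Nisan, N. The communication complexity of local search. *STOC*, 2019.

Bubeck, S. and Mikulincer, D. How to trap a gradient flow. *COLT*, 2020.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Colin, I., Dos Santos, L., and Scaman, K. Theoretical limits of pipeline parallel optimization and application to distributed deep learning. *NeurIPS*, 2019.

Cook, S., McKenzie, P., Wehr, D., Braverman, M., and Santhanam, R. Pebbles and branching programs for tree evaluation. *ACM Transactions on Computation Theory*, 2012.

Göös, M. and Pitassi, T. Communication lower bounds via critical block sensitivity. *STOC*, 2014.

Göös, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. *FOCS*, 2017.

Gowers, W. T. Quasirandom groups. *Combinatorics, Probability and Computing*, 2008.

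Hirsch, M., Papadimitriou, C., and Vavasis, S. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

Huang, X., Chen, Y., Yin, W., and Yuan, K. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

Korhonen, J. H. and Alistarh, D. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021.

Valdeira, P., Xavier, J., Soares, C., and Chi, Y. Communication-efficient vertical federated learning via compressed error feedback. arXiv:2406.14420, 2024.

Vavasis, S. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

Wang, J., Yuan, B., Rimanic, L., et al. Fine-tuning language models over slow networks using activation quantization with guarantees. *NeurIPS*, 2022.

*Gradient descent is optimal for nonconvex optimization when d ≥ 7.* arXiv:2612.39689.

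*Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

*Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle.* arXiv:2612.46252.

# Appendix

## A. Auxiliary Lemmas

**Lemma A.1.** *Let $f$ be 1-smooth. A point with residual at most $\varepsilon$ is $\varepsilon$-stationary. If $x$ is $\varepsilon$-stationary, then $x^+=x-\mathcal G(x)$ has residual at most $2\varepsilon$.*

*Proof.* The projection satisfies $\langle\nabla f(x)+x^+-x,\,x'-x^+\rangle\ge0$ for all $x'\in X$. Taking $x'=x$ gives $\|x^+-x\|^2\le-\langle\nabla f(x),x^+-x\rangle$, which proves the first claim. The second follows from $\|\nabla f(x^+)-\nabla f(x)\|\le\|x^+-x\|\le\varepsilon$. □

**Lemma A.2.** *Under Assumptions 3.1–3.3, the workers can compute their blocks of a vector $\hat g$ with $\|\hat g-\nabla f(x)\|\le\varepsilon/8$ using $\mathcal O(n^2k^2\log^2(nd/\varepsilon))$ bits.*

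*Proof.* Put $\rho=\varepsilon/(32\sqrt d)$ and $\mu=\rho^2/(2n)$. A $\mu$-rounded pass costs $\mathcal O(nk\log(1/\mu))$ bits and evaluates $f$ within $(n-1)\mu$. Run one at $x$.

Fix a worker $i\ge2$ and its rounded input, and let $g=\nabla_{x_i}f(x)$. Suppose two changes $h,h'$ of $x_i$, each of norm at most $\rho$, give the same rounded output. Then they give the same rounded loss, so smoothness yields

$$|\langle g,h-h'\rangle|\le2n\mu+\rho^2=2\rho^2.$$

By volume comparison, a ball of radius $\rho$ in an $s$-dimensional subspace contains $2^s$ points at mutual distance at least $\rho/2$. If $s>k\log_2(1/\mu)$, two of them have the same rounded output. Without communication, the worker thus finds a unit vector $v$ in that subspace with $|\langle g,v\rangle|\le4\rho$.

Repeat this in the orthogonal complement. The result is an orthonormal basis in which all but $k\log_2(1/\mu)$ coordinates of $g$ can be estimated by zero, with error at most $4\rho$.

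For each remaining basis vector $v$, run a rounded pass with $x_i+\rho v$. Worker 1 returns the change in the loss to precision $\mu$, which takes $\mathcal O(\log(1/\mu))$ bits per link. Dividing by $\rho$ estimates $\langle g,v\rangle$ within $2\rho$. Worker 1 computes its own finite differences locally. The total error is at most $4\rho\sqrt d=\varepsilon/8$. □

**Lemma A.3.** *Under Assumptions 3.1–3.3, there is a descent procedure whose steps cost $\mathcal O(n^2k^2\log^2(nd/\varepsilon))$ bits each. A step either stops at an $\varepsilon$-stationary point or decreases $f$ by at least $\varepsilon^2/16$. Along the segment of a step, $f$ never exceeds its value at the start of that step.*

*Proof.* Let $\Delta=\mathrm{proj}_X(x-\hat g)-x$. The workers add up the integers $\min\{\lceil4n\|\Delta_i\|^2/\varepsilon^2\rceil,\,2n+1\}$, using $\mathcal O(n\log n)$ bits.

If the sum is at most $2n$, then $\|\mathcal G(x)\|\le\varepsilon/\sqrt2+\varepsilon/8<\varepsilon$, and they stop. Otherwise $\|\Delta\|\ge\varepsilon/2$, and they move to $x+\Delta$. Since $\langle\hat g,\Delta\rangle\le-\|\Delta\|^2$, for $t\in[0,1]$ we have

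$$f(x+t\Delta)-f(x)\le-t\|\Delta\|^2+\tfrac{t\varepsilon}8\|\Delta\|+\tfrac{t^2}2\|\Delta\|^2\le-\tfrac{t\varepsilon^2}{16}.\qquad\square$$

Let $G$ be the group of permutations of $[b]$. A random element $\Pi$ of $G^I$ is *dense* if

$$\Pr[\Pi_S=a]\le(e^2/|G|)^{|S|}\quad\text{for all }S\subseteq I,\ a\in G^S.$$

Put $\xi=b\,(e^2/(b-1))^{r/2}$.

**Lemma A.4.** *Let $\Pi_1,\dots,\Pi_r\in G^I$ be independent and dense, and let $\xi|I|\le1$. Then for all $s,t\in[b]^I$,*

$$\big|\,b^{|I|}\Pr[\Pi_r\cdots\Pi_1(s)=t]-1\big|\le2\xi|I|.$$

*Proof.* The vectors in $\mathbb C^b$ with zero sum form an irreducible representation of $G$. Its tensor power $\rho_S$ is an irreducible representation of $G^S$, of dimension $(b-1)^{|S|}$. Schur orthogonality says that for unit vectors $u,v$ and a uniform $a\in G^S$,

$$\mathbb E|\langle\rho_S(a)u,v\rangle|^2=(b-1)^{-|S|}.$$

Density and Jensen's inequality therefore give $\|\mathbb E\rho_S(\Pi_i)\|\le(e^2/(b-1))^{|S|/2}$.

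In each coordinate, split the indicator vectors of $s$ and $t$ into a constant part and a part with zero sum. This gives

$$b^{|I|}\Pr[\Pi_r\cdots\Pi_1(s)=t]=\sum_{S\subseteq I}b^{|S|}\big\langle\mathbb E\rho_S(\Pi_r)\cdots\mathbb E\rho_S(\Pi_1)u_S,\,v_S\big\rangle,$$

where $\|u_S\|,\|v_S\|\le1$. The empty set contributes 1. The other terms contribute at most $(1+\xi)^{|I|}-1\le2\xi|I|$ in absolute value. □

## B. Main Lemmas

### B.1. From Protocols to Queries

Consider $2r$ players and $N$ cells. For each cell $m$, player $i$ holds a permutation $\pi_{i,m}\in G$. These inputs define the *table*

$$y_m=\pi_{2r,m}\cdots\pi_{1,m}(1).$$

**Lemma B.1.** *Let $\xi N\le1/100$. Consider a randomized broadcast protocol with $B$ bits whose output is determined by the messages and the shared randomness. There is a randomized algorithm that, for every table $y$, reads at most $B+1$ cells in expectation. Its output is within total variation distance $1/50$ of the protocol's output on uniformly random inputs with table $y$.*

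*Proof.* Fix the shared randomness. Let $\mathbb P$ be the uniform law on all inputs. Split the players into two teams, the first $r$ and the last $r$.

**A refined protocol.** We maintain sets of cells $Q\subseteq S$, both initially empty. After each bit of the protocol, call the speaker's team active and the other team passive, and do the following.

(a) Suppose that some active player's input outside $S$ is not dense under $\mathbb P$, given the history. Choose a violating pair $(I,a)$ by a fixed rule. That player says whether its input on $I$ equals $a$. If it does, the other active players announce their inputs on $I$, and $I$ is added to $S$. Repeat until all active inputs are dense outside $S$.

(b) If $S=Q$, return to the protocol. Otherwise *query* $y_I$ for $I=S\setminus Q$. The passive players then announce their inputs on $I$. Set $Q=S$, exchange the roles of the teams, and go to (a).

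The process is finite, because each negative answer excludes an input and each positive answer enlarges $S$.

After the announcements in (b), the queried values are determined by announced inputs. So the history is a product event, except between a query and the announcements that follow it. Just before each query, the active inputs on $I$ are fixed and the passive inputs are dense outside $Q$. At the end, all inputs are dense outside $Q$. Applying Lemma A.4 to one team, with the other team fixed, gives

$$\big|\,b^{|I|}\,\mathbb P(y_I\mid\text{history})-1\big|\le2\xi|I|.\tag{2}$$

This holds for every queried block $I$ and for the final block of unqueried cells.

**The simulation.** Answer the queries from the given table $y$. Sample every other message from $\mathbb P$, conditioned on the history. Let $\mathbb D_y$ be the resulting law of complete histories. Since $\mathbb P(y)=b^{-N}$, Bayes' rule gives, for each history $\omega$ in the support of $\mathbb D_y$,

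$$\frac{\mathbb P(\omega\mid y)}{\mathbb D_y(\omega)}=\prod_Ib^{|I|}\,\mathbb P(y_I\mid\text{history before }I)\ge1-2\xi N.$$

The product runs over the blocks in (2), which partition the cells. This proves the bound on total variation.

**The number of queries.** Let $\mathcal X_i$ be the set of inputs of player $i$ that agree with the history. Let $I_i$ be the set of cells on which this player has confirmed or announced its input. The quantity

$$H=\sum_i\ln\big(|G|^{N-|I_i|}/|\mathcal X_i|\big)$$

starts at zero and is nonnegative. We bound the expected increase of $H+|S|$ under $\mathbb D_y$ for each kind of message.

- A protocol bit adds at most $\ln2$.
- A question in (a) is answered positively with probability $p>(e^2/|G|)^{|I|}$. A positive answer changes $H+|S|$ by at most $-2|I|+|I|\le-1$. A negative answer adds $\ln\frac1{1-p}$. The expected change is at most $-p+(1-p)\ln\frac1{1-p}\le0$.
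- An announcement in (a) adds its entropy minus $|I|\ln|G|$, which is at most zero.
- Consider a query together with the announcements $\beta$ that follow it. They add $\ln(1/\mathbb P(\beta\mid\text{history}))-r|I|\ln|G|$, with the history taken before the query. Exactly $|G|^{r|I|}b^{-|I|}$ tuples $\beta$ produce $y_I$, which bounds the conditional entropy of $\beta$. By (2), the expected change is at most $-\ln(1-2\xi|I|)\le4\xi|I|$.

Hence $\mathbb E|Q|\le B\ln2+4\xi N\le B+1$. □

### B.2. The Password Problem

Fix $J\ge1$. Let $b=q^8$, where the integer $q$ is large in terms of $J$. In the rest of Appendix B and in Section C.2, constants in $\mathcal O(\cdot)$ depend only on $J$, except in bounds on the number of workers, where they are absolute.

**The tree.** The tree $\mathcal T_0$ is a single node of level 0. The tree $\mathcal T_j$ has nodes $v_1,\dots,v_b$ of level $j$, and its root is $v_b$. The children of $v_i$ are the root of its own copy of $\mathcal T_{j-1}$ and, if $i>1$, the node $v_{i-1}$.

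We use $\mathcal T_J$, which has $K=b^J$ leaves. It has at most $b^{J-j+1}$ nodes of level $j$, and each of them has at most $b^j$ leaves below it.

**The schedule.** To *process* a node, first process its children, starting with the child of the same level if there is one. Then *create* the node, and then *remove* its children one at a time. Processing the root gives a sequence of creations and removals, which we call *phases*.

The node being created or removed is the *target* of the phase. The *helpers* are the target's children in a creation, and its parent in a removal. A node is *live* from the start of its creation to the end of its removal. The root is never removed.

Each level has two *registers*. The node $v_i$ uses the register given by the parity of $i$, and all leaves use the same register. The live nodes in any phase occupy distinct registers, so there are at most $2J+2$ of them.

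**The passwords.** Define the scales

$$\tau_j=b^{j+3},\qquad\sigma_j=b^{j/2+2},\qquad\ell_j=3\sigma_jq^j,\qquad A_j=8\ell_j^2/\sigma_j=72\,b^{3j/4+2}.$$

The grid $\mathcal P_j=3\sigma_j\cdot[q^j]^8\subset[0,\ell_j]^8$ has $b^j$ points. Each node $v$ of level $j$ receives an independent uniform password $p_v\in\mathcal P_j$.

**The table.** There are two kinds of cells.

- For each node $v$ and candidate password $p$, a *check cell* holds 2 if $p=p_v$ and 1 otherwise.
- For each phase and each tuple of candidate passwords for its helpers, there are $J+1$ *guide cells*. Together they encode the target's password if all the candidates are correct, and a fixed blank otherwise.

A phase with a target of level $j$ has at most $b^{2j+1}$ tuples. So there are $\mathcal O(bK)$ check cells and $\mathcal O(b^2K^2)$ guide cells. With $r=4J+8$ we get $\xi N=\mathcal O(1/b)$, and Lemma B.1 applies.

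**Lemma B.2.** *An algorithm that finds the root's password with probability at least $1/2$ reads at least $K/16-1$ cells in expectation.*

*Proof.* Consider a game in which a guess $(v,p)$ reveals whether $p=p_v$. A correct guess marks all leaves below $v$, including $v$ itself if it is a leaf. A node is *open* if all its leaves are marked. The passwords of open nodes are revealed for free.

Two guesses suffice to read any cell. For a guide cell, correct guesses at all helpers open the target. The only phases without helpers create leaves, and a leaf has just one possible password. We count the final output as one more guess.

Let $n_v$ be the number of distinct guesses made at a node $v$ of level $j$ while it is not open. Given the history, $p_v$ is uniform on the candidates not yet excluded. So each of the first $\lfloor b^j/2\rfloor$ guesses succeeds with conditional probability at most $2/b^j$. By Markov's inequality, $\Pr[n_v>b^j/2]\le2\mathbb En_v/b^j$. Hence some such guess at $v$ succeeds with probability at most $4\mathbb En_v/b^j$.

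A success at $v$ marks at most $b^j$ leaves. The expected number of marked leaves is therefore at most four times the expected number of guesses. A correct output marks all $K$ leaves. If the algorithm reads $E$ cells in expectation, then $K/2\le4(2E+1)$. □

### B.3. The Hard Objective

Give each phase with a target of level $j$ an interval of length $3\tau_j$. Place these intervals consecutively to fill $[0,\Theta]$, so that $\Theta=\mathcal O(b^{J+4})$. The variables are a clock $\theta\in[0,\Theta]$ and a vector in $[0,\ell_j]^8$ for each register of level $j$. We write $u_v$ for the vector in the register of $v$.

Fix a nondecreasing $C^2$ function $s$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For a phase $\varphi=[\alpha,\alpha+3\tau_j]$, put

$$s_\varphi(\theta)=s\Big(\frac{\theta-\alpha}{\tau_j}-1\Big),\qquad\chi_\varphi(\theta)=s\Big(\frac{\theta-\alpha}{\tau_j}\Big)\,s\Big(3-\frac{\theta-\alpha}{\tau_j}\Big).$$

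Thus $s_\varphi$ changes only in the middle third of $\varphi$, where $\chi_\varphi=1$.

**Weights.** Let $s_v^+$ and $s_v^-$ be the functions $s_\varphi$ for the creation and the removal of $v$, with $s^-_v=0$ for the root. Let $\alpha_v$ be the start of the creation of $v$. From the leaves upward, define

$$\hat c_v(\theta)=2(\theta-\alpha_v)+\sum_{w\text{ child of }v}W_w\,s_w^-(\theta),\qquad c_v=s_v^+(1-s_v^-)\,\hat c_v.$$

Here $W_v$ is the value of $\hat c_v$ at the end of the removal of $v$, or at $\Theta$ for the root. Call $v$ *settled* from the end of the middle third of its creation until the start of the middle third of its removal. The root remains settled.

For $v$ of level $j$ and $\theta\in[-\Theta,2\Theta]$, the following hold.

- **(W1)** $0\le c_v=\mathcal O(\sigma_j^2)$, $c_v'=\mathcal O(b)$ and $c_v''=\mathcal O(1)$.
- **(W2)** If $v$ is settled, then $c_v\ge\tau_j$ and $c_v'\ge2$.
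- **(W3)** We have $c_v'\ge0$ outside the middle third of the removal of $v$. Inside it, $c_v'\ge-W_v(s_v^-)'$, and the parent $h$ has $c_h'=2+W_v(s_v^-)'$.

Properties (W2) and (W3) follow directly from the definitions. For (W1), note that $W_v$ is twice the sum of the lifetimes of $v$ and its descendants. These lifetimes lie within the phases of one copy of $\mathcal T_j$ and at most two phases of level $j+1$. Those phases have total length $\mathcal O(b^{j+4})$, and at most $2J+2$ lifetimes overlap. Hence $W_v=\mathcal O(\sigma_j^2)=\mathcal O(b\tau_j)$, and (W1) follows by differentiation.

**The objective.** For $v$ of level $j$, let

$$a_j(u)=\big(1-\|u\|^2/\sigma_j^2\big)_+^2,\qquad a_v=a_j(u_v-p_v),\qquad V_v=A_j-\|u_v-p_v\|^2/\sigma_j.$$

On the box, $0\le V_v\le A_j$. Define

$$\Phi=-\theta+\sum_vc_v(\theta)(1-a_v)-\sum_\varphi\chi_\varphi(\theta)\,V_{\mathrm{target}(\varphi)}\prod_{h\text{ helper of }\varphi}a_h.\tag{3}$$

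To extend $\Phi$ beyond the box, fix a $C^2$ function $\psi:\mathbb R\to[-1,2]$ that is the identity on $[0,1]$ and has bounded first and second derivatives. Replace each coordinate $t$ with range $[0,\ell]$ by $\ell\psi(t/\ell)$. We call this *clipping*.

**Lemma B.3.** *The function $\Phi$ is bounded and $\mathcal O(1)$-smooth. Every point of the box with residual at most $1/b$ satisfies $\|u_{\mathrm{root}}-p_{\mathrm{root}}\|<\sigma_J$.*

*Proof.* **Smoothness.** Boundedness follows from clipping. Near any point, only $\mathcal O(1)$ terms of (3) are nonzero. The first derivatives of $a_j$ are $\mathcal O(1/\sigma_j)$, and its weak second derivatives are $\mathcal O(1/\sigma_j^2)$. By (W1), each term $c_v(1-a_v)$ is $\mathcal O(1)$-smooth.

Consider a phase with a target of level $j$. Its helpers have level at least $j-1$, and $\sigma_{j-1}^2=\tau_j$. So each derivative of $\chi_\varphi$ or $a_h$ contributes a factor $\mathcal O(\tau_j^{-1/2})$. Also $V=\mathcal O(\tau_j)$, $\nabla V=\mathcal O(\sqrt{\tau_j})$ and $\nabla^2V=\mathcal O(1)$. The term of this phase is therefore $\mathcal O(1)$-smooth.

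Clipping adds Hessian terms of size $\mathcal O(|\partial\Phi|/\ell)$. These are $\mathcal O(b/\Theta)$ for the clock and $\mathcal O(\sigma_j/\ell_j)$ for a register, and both are $\mathcal O(1)$.

**The registers.** Take a point with residual at most $1/b$, and a phase $\varphi$ that contains $\theta$. Let $w$ be its target, and let $\Gamma$ be the product of $a_h$ over its helpers. The helpers are settled throughout $\varphi$.

For a live node $v$, moving $u_v$ toward $p_v$ is feasible and increases no term of (3). The residual bound therefore applies to each term separately:

$$c_v\|\nabla a_v\|\le1/b,\qquad\chi_\varphi\,\Gamma\,\|\nabla V_w\|\le1/b.\tag{4}$$

Put $t=\|u_v-p_v\|^2/\sigma_j^2$. For $t\le1$ we have $\sigma_j^2\|\nabla a_v\|^2=16t(1-t)^2$. Treating $t\le1/2$ and $t\ge1/2$ separately gives

$$\min\{a_v,1-a_v\}\le\sigma_j^2\|\nabla a_v\|^2,$$

which also holds for $t>1$. By (4) and (W2), every settled node is either *right*, meaning $1-a_v\le b^{-4}$, or *wrong*, meaning $a_v\le b^{-4}$.

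Suppose that $\theta$ is in the middle third of $\varphi$ and all helpers are right. Then $\chi_\varphi\Gamma\ge1/2$. If $w$ has level $j$, (4) gives $\|u_w-p_w\|\le\sigma_j/b$, and so

$$1-a_w\le2b^{-2}.\tag{5}$$

**The clock.** Since $A_j/\tau_j=\mathcal O(1/b)$,

$$\partial_\theta\Phi=-1+\sum_vc_v'(1-a_v)+\mathcal O(1/b).$$

Only the settled nodes contribute to the sum, together with $w$ if $\theta$ is in the middle third.

Suppose some settled node is wrong. Then $\theta>0$, and we claim that the sum is at least $2-\mathcal O(1/b)$. There are three cases.

- Outside the middle third of a removal, all terms are nonnegative, and the wrong node contributes at least $2(1-b^{-4})$.
- In the middle third of a removal with a right helper, the only possible negative term is that of $w$. It is $\mathcal O(1/b)$ by (5) and (W1).
- In the middle third of a removal with a wrong helper, the helper and $w$ together contribute at least $2-\mathcal O(b^{-3})$ by (W3). The other terms are nonnegative.

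Thus $\partial_\theta\Phi\ge1/2$. Decreasing $\theta$ is feasible, which contradicts the residual bound.

So all settled nodes are right. By (5) and (W1), $\partial_\theta\Phi\le-1/2$, which forces $\theta=\Theta$. The root is then settled, so it is right. In particular $a_{\mathrm{root}}>0$. □

### B.4. The Chain

**Lemma B.4.** *Let $\Lambda=b^{J+5}$. There is a chain of $\mathcal O(J^2)$ workers with the following properties.*

1. *Each model is either public or a permutation of coordinates determined by one player's input.*
2. *If the players' inputs define the table of a password assignment, the chain computes the corresponding function $\Phi$.*
3. *Let $Z_i$ be the set of activations on link $i$ over all parameters and all inputs of the players. On these sets, the models are $\mathcal O(1)$-Lipschitz in the activation and $\mathcal O(\sqrt\Lambda)$-Lipschitz in the parameters.*
4. *The points of $Z_i$ have norm $\mathcal O(\Lambda)$. For $t\ge1$, the set $Z_i$ has an $\mathcal O(\Lambda/t)$-net with $\mathcal O(\Lambda t^{15})$ points.*

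*Proof.* An activation consists of a scalar *running sum*, a *clock block*, a *guide block* and, on some links, a *check block*. We list the workers in the order of the forward pass. Parameters are clipped, and entries that are not mentioned are copied.

**The clock worker** owns $\theta$. It outputs the running sum $-\theta+\sum_vc_v(\theta)$ and the clock block $(c_v(\theta))_v$. For each phase $\varphi$ with a target of level $j$, it outputs a guide entry $A_j\chi_\varphi(\theta)$. The index of this entry consists of $\varphi$ and a *key* in $[b]^{J+1}$, initially $(1,\dots,1)$.

**Each register**, of level $j$, then has $2r+2$ workers.

- The first owns the register's vector $u$. For each node $v$ of this register and each $p\in\mathcal P_j$, it creates the check entry $c_v\,a_j(u-p)$ at index $(v,p,1)$, reading $c_v$ from the clock block.
- The same worker updates the guide block. If a helper of $\varphi$ uses this register, each entry of $\varphi$ is replaced by its products with $a_j(u-p)$ for $p\in\mathcal P_j$, with $p$ appended to the index. If the target uses this register, each entry is replaced by its products with the ten features $1$, $u_1/\ell_j,\dots,u_8/\ell_j$ and $\|u\|^2/\ell_j^2$.
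- Next come $2r$ workers. The $i$-th moves the check entry at $(v,p,\kappa)$ to $(v,p,\pi_{i,(v,p)}(\kappa))$.
- The last worker subtracts all check entries with $\kappa=2$ from the running sum and drops the check block.

**The final workers** read the guide cells. Each guide index now contains a phase and a full tuple of candidates, so it names $J+1$ cells. A further $2r$ workers apply the permutations of these cells to the components of the key. After them, the key equals the contents of the cells.

If a key encodes a password $p$ of the target's level $j$, then $1-\|u-p\|^2/(8\ell_j^2)$ is a linear combination of the ten features with coefficients $\mathcal O(1)$. Worker 1 subtracts the corresponding combination of guide entries from the running sum and outputs the result. Other keys get coefficient zero.

The check blocks subtract $\sum_vc_va_v$, and worker 1 subtracts the last sum in (3). This proves properties 1 and 2. Different workers use disjoint collections of permutations, which vary independently, so each model maps $Z_i$ into $Z_{i-1}$.

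**Lipschitz bounds.** The clock worker is $\mathcal O(b)$-Lipschitz. Every other model has the form $M(u)z$, and the columns of $M(u)$ have $\ell_1$-norm $\mathcal O(1)$. This uses that the functions $a_j(u-p)$, for $p\in\mathcal P_j$, have disjoint supports. Every point of $Z_i$ has $\mathcal O(1)$ nonzero entries. For $z,z'\in Z_i$ we therefore get

$$\|M(u)(z-z')\|\le\mathcal O(\|z-z'\|_1)=\mathcal O(\|z-z'\|).$$

The owner of a register of level $j$ multiplies entries of size $\mathcal O(\sigma_j^2)$ by functions with derivative $\mathcal O(1/\sigma_j)$. Its model is thus $\mathcal O(\sigma_j)$-Lipschitz in $u$, and $\sigma_j\le\sqrt\Lambda$. This proves property 3.

**Nets.** All entries are $\mathcal O(\Lambda)$. We cover each part of the activation at radius $\mathcal O(\Lambda/t)$.

- The running sum needs $\mathcal O(t)$ points.
- The clock block lies on a curve of length $\mathcal O(b\Theta)=\mathcal O(\Lambda)$, so it needs $\mathcal O(t)$ points.
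- The check block has at most one nonzero entry among $\mathcal O(b^2K)$ positions, so it needs $\mathcal O(b^2Kt)$ points.
- The guide block has norm $\mathcal O(A_J)=\mathcal O(\Lambda K^{-1/4})$, so one point suffices if $t\le K^{1/4}$. Otherwise, there are $\mathcal O(b^3K^3)$ choices of phase, candidates and key. Given these, the block is determined by one amplitude and, once the features are present, by $u/\ell_j\in[-1,2]^8$. It needs $\mathcal O\big(b^3K^3(tK^{-1/4})^9\big)=\mathcal O(b^3t^{12})$ points.

The product is $\mathcal O(b^5Kt^{15})=\mathcal O(\Lambda t^{15})$. Moving the centers into $Z_i$ at most doubles the radius. □

## C. Main Theorems

### C.1. Proof of Theorem 3.4

A $\delta$-rounded pass evaluates $f$ within $(n-1)\delta$. Steps 2–4 minimize the rounded objective within $\delta$ and cost $\mathcal O(n\delta^{-k})$ bits. They therefore return a point with $f\le\inf_Xf+2n\delta$.

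By Lemma A.3, the descent stops within $32n\delta/\varepsilon^2+1$ steps. The choice of $\delta$ gives $\delta^{-k}=\delta/\varepsilon^2=\varepsilon^{-2k/(k+1)}$, and the bound follows. □

### C.2. Proof of Theorem 3.5

Take $J=\lceil16/\eta\rceil$. Let $q$ be the largest integer for which $b=q^8$ satisfies

$$b^{(J+8)(1+1/k)}\le\varepsilon^{-2}.\tag{6}$$

Let $n_0$ be the number of workers in Lemma B.4. We may assume $n=n_0$, since identity workers can be inserted after the construction. Workers without parameters get one unused parameter in $[0,1]$.

**Rescaling.** Let $C$ be a large constant depending on $J$, and put $R=(C\Lambda)^{1+1/k}$. By Lemma B.4, for $\delta\le C\Lambda$ each $Z_i$ has a $\delta$-net of size at most $C\Lambda(C\Lambda/\delta)^{15}$. For larger $\delta$, one point suffices. Since $k\ge15$, the size is at most $(R/\delta)^k$ for every $\delta\le R$.

Multiply the activation on link $i$ by $C^{i-n}/R$, treating the loss as link 0. Divide the parameters by $\sqrt R$. The objective becomes

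$$f(x)=C^{-n}R^{-1}\,\Phi(\sqrt R\,x).$$

Assumption 3.1 now holds. Each model is $\mathcal O(1/C)$-Lipschitz in both arguments, which gives Assumption 3.2. Lemma B.3 gives Assumption 3.3.

The coordinates of all points of the rescaled $Z_i$ lie in $[-1,1]$. Let each model first apply, to each incoming coordinate, a fixed bounded $C^2$ function that has bounded derivatives and is the identity on $[-2,2]$. This changes nothing on the $Z_i$. It makes all models globally bounded, Lipschitz and smooth. The full image of each private model is then a cube that does not depend on the players' inputs.

**Stationary points reveal the password.** Let $x$ be $\varepsilon$-stationary. By Lemma A.1, the point $\sqrt R\,x^+$ has residual at most $2\varepsilon C^n\sqrt R$ for $\Phi$. By (6), this is at most $1/b$ when $\varepsilon$ is small.

By Lemma B.3, the root's register in $\sqrt R\,x^+$ is within $\sigma_J$ of $p_{\mathrm{root}}$. Also $\sqrt R\,\|x-x^+\|\le1/b$, and distinct passwords are at least $3\sigma_J$ apart. So rounding the root's register in $\sqrt R\,x$ to $\mathcal P_J$ recovers $p_{\mathrm{root}}$.

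**The reduction.** The family consists of the chains whose inputs define the table of some password assignment. Suppose a protocol solves it with $B$ bits. We may treat all its randomness as shared.

The $2r$ players can simulate this protocol, since each model is public or known to one player. The owner of the root's register has a public model, so its output is determined by the messages and the shared randomness.

Lemma B.1 then gives an algorithm that finds $p_{\mathrm{root}}$ with probability at least $2/3-1/50>1/2$ and reads at most $B+1$ cells in expectation. By Lemma B.2,

$$B\ge K/16-2=\Omega\Big(\varepsilon^{-\frac{2k}{k+1}\cdot\frac J{J+8}}\Big).$$

The loss in the exponent is less than $16/(J+8)<\eta$, which proves the claim for small $\varepsilon$. □

### C.3. Proof of Corollary 3.6

Let $(x,z)$ have residual at most $\zeta=\varepsilon/(2\sqrt n)$ for $f_\lambda$. Put $\mu_i=2\lambda(F_i(x_i,z_i)-z_{i-1})$.

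Since $z$ is free, $\|\nabla_zf_\lambda\|\le\zeta$. The models have bounded derivatives, so this inequality bounds $\mu_2,\dots,\mu_n$ in turn by constants independent of $\lambda$. Hence $z=z(x)+\mathcal O(1/\lambda)$, where $z(x)$ denotes the exact activations.

With the $\mu_i$ fixed, define

$$\mathcal L=F_1+\sum_{i=2}^n\langle\mu_i,F_i-z_{i-1}\rangle.$$

Its gradient at $(x,z)$ equals that of $f_\lambda$, and $\mathcal L(x',z(x'))=f(x')$ for every $x'$. Each $z_i(\cdot)$ is 1-Lipschitz by Assumption 3.2. For $x'\in X$ and $h=x'-x$, we get

$$\langle\nabla f(x),h\rangle=\big\langle\nabla\mathcal L(x,z(x)),\,(h,Dz(x)h)\big\rangle\ge-\big(\zeta+\mathcal O(1/\lambda)\big)\sqrt n\,\|h\|.$$

The family is finite, so the constants are uniform over it. For large $\lambda$, the point $x$ has residual at most $\varepsilon$. It is then $\varepsilon$-stationary by Lemma A.1, and Theorem 3.5 applies. □

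## D. Proof for the One-Level Case

### D.1. Proof of Theorem 4.1

Put $\delta=\varepsilon^{4/(k+2)}$, and fix a $\delta$-net of $Z_1$ with $N\le\delta^{-k}$ points. Let $w(x_2)$ be the rounded output of worker 2, and let $S=w(X_2)$.

The function $H(z)=\inf_{x_1\in X_1}F_1(x_1,z)$ is finite and 1-Lipschitz on $Z_1$. After subtracting a constant from $F_1$, we may assume $|H|\le2$. Let $\hat H$ be $H$ rounded to precision $\delta$. Worker 2 can ask for $\hat H$ at a net point using $\mathcal O(k\log(2/\delta))$ bits. For all $x\in X$,

$$f(x)\ge\hat H(w(x_2))-2\delta.\tag{7}$$

Conversely, for any agreed $w\in S$, the workers can choose $x\in X$ such that

$$w(x_2)=w,\qquad f(x)\le\hat H(w)+3\delta.\tag{8}$$

**Sampling.** Worker 2 asks for the values at $\lceil\sqrt N\rceil$ independent uniform points of $S$. Let $t_0$ be the least of them. With probability at least $1-e^{-2}$, at most $2\sqrt N$ points of $S$ have a value below $t_0$. Otherwise all samples would have missed the $\lceil2\sqrt N\rceil$ lowest points of $S$. Assume that this good event holds.

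**First descent.** Put $t=t_0-8\delta$. Start from the point (8) for the best sample, and run $\lceil176\delta/\varepsilon^2\rceil$ steps of Lemma A.3. If the descent stops, we are done. Otherwise it reaches a point $\bar x$ with $f(\bar x)\le t$.

**Component search.** Call $w\in S$ *low* if $\hat H(w)\le t+2\delta$. Call two points of $S$ *adjacent* if they are within distance $3\delta$. By (7), the point $w(\bar x_2)$ is low. Worker 2 finds its connected component $\mathcal K$ among the low points by breadth-first search.

Every point examined is low or adjacent to a low point, so its value is at most $t+7\delta<t_0$. The search therefore examines at most $2\sqrt N$ points. The protocol aborts if this limit is exceeded.

**Second descent.** Let $t_1=\min_{\mathcal K}\hat H$. If $t_1+3\delta\le t$, start from the point (8) for a minimizer. Otherwise start from $\bar x$. In both cases, the starting value is at most $\min\{t,\,t_1+3\delta\}$.

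By Lemma A.3, $f\le t$ along the whole polygonal path of the descent. By (7), all rounded outputs along this path are low. Two points of the path within distance $\delta$ have equal or adjacent rounded outputs, so these outputs stay in $\mathcal K$. Hence $f\ge t_1-2\delta$ along the path, and the descent stops within $80\delta/\varepsilon^2+1$ steps.

In total, the protocol uses $\mathcal O(\delta^{-k/2})$ value requests and $\mathcal O(\delta/\varepsilon^2)$ descent steps. Both counts are $\mathcal O(\varepsilon^{-2k/(k+2)})$, and Lemma A.3 gives the stated number of bits. □
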